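\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}{Remark}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\osc}{osc}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\title{The location of a non-degenerate peak in stationary noise\\ of arbitrary roughness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the maximiser of a signal plus continuous noise which need not be differentiable. Suppose that the noise has stationary increments and sub-quadratic growth, and that the negative Hessian of the signal lies between positive definite matrices $H_-$ and $H_+$. We prove that the law of the signal's gradient at the observed peak then depends on the signal by at most $1-\det H_-/\det H_+$ in total variation. This bound is sharp and does not involve the noise. For Gaussian noise and a quadratic signal we prove that the peak location is log-concave, in every dimension. These results yield Monte Carlo confidence regions for an isolated non-degenerate peak of a $C^4$ mean. If the noise is a smooth deformation of a Gaussian field with stationary increments, the coverage error is $O(\sqrt{\omega\log(1/\omega)})$, uniformly over the unknown covariance, where $\omega$ is the expected oscillation of the averaged noise. Existing asymptotic and Monte Carlo regions can have coverage tending to zero in the same setting. For independent symmetric noise fields, a slightly enlarged region is approximately valid on average over the position of the peak, and at every position under stationarity.\\
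\noindent{\it Keywords: Random fields, local maxima, Monte Carlo, log-concavity, uniform coverage.}
\end{abstract}

\section{Introduction}
Neuroimaging studies usually summarise a mean image by the coordinates of its peaks. To compare or pool such studies one needs to know how far an observed peak may lie from the true one. \cite{DNS} answered this question for a fixed, twice differentiable noise and a large number of subjects. They proved a central limit theorem (CLT) for the peak location and derived confidence ellipsoids from it. Under stationarity they also proposed a Monte Carlo correction, which simulates the gradient and the Hessian at the peak. In their simulations the ellipsoids undercover badly when the peak is wide relative to the smoothness of the noise. \cite{GT} account for the selection of peaks, with a known smooth covariance that stays fixed while the curvature of the signal grows.

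Rough noise has a different limit theory, in which the error is distributed as the maximiser of a Gaussian process minus a parabola (\cite{Chernoff}, \cite{Groeneboom}, \cite{KP}). The usual bootstrap is then inconsistent \citep{AH}, and \cite{CJN} repaired it by replacing the mean of the criterion with an estimated parabola. Both theories fix the noise and pass to a limit. A smoothed image with a moderate number of subjects can lie anywhere between them. We know of no approximation to the law of the peak whose error is controlled over this whole range.

In this work we obtain one. Our main result (Theorem \ref{thm:comp}) compares two concave signals with the same curvature bounds, under any continuous noise with stationary increments and sub-quadratic growth. If the curvatures are within a factor $1\pm\delta$ of a common matrix, the laws of the gradients of the signals at the observed peaks are within $2D\delta$ in total variation, where $D$ is the dimension. A nearly quadratic signal can therefore be replaced by a parabola at a cost that does not depend on the noise. Our second result (Theorem \ref{thm:lc}) is that the maximiser of a parabola plus a Gaussian field with stationary increments is always log-concave. This was known for Brownian motion on the line \citep{BW}. In higher dimensions the closest result that we know is that of \cite{CCJN}, who give conditions for the distribution function to be continuous.

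Together these results justify a simple procedure: add residual fields to a fitted parabola and record where the maxima fall. For a non-degenerate peak of a $C^4$ mean, in Gaussian noise that has stationary increments after a smooth change of coordinates, we bound its coverage error in the finite sample (Theorem \ref{thm:gauss}). The bound depends on the covariance only through the expected oscillation of the averaged noise. For symmetric noise that is neither Gaussian nor stationary we prove a version that holds on average over the position of the peak (Theorem \ref{thm:general}). We also show that both regions of \cite{DNS} can have coverage tending to zero while ours has coverage tending to the nominal level.

Our strategy is to slide translates of the signal over the noise and apply the area formula to the points of contact. This is the contact set method of elliptic equations, see \cite{Savin}. It produces a version of the Kac--Rice formula for the density of a maximiser (\cite{Skovgaard}, \cite{AW}) in which the dependence on the signal is monotone. Stationarity has been used to study the location of a maximum by \cite{Groeneboom} and, without a signal, by \cite{SS}. The idea of resampling around a fitted parabola is due to \cite{CJN}; what is new here is the uniform guarantee. The main comparison is proved in the text and the remaining proofs are in the appendices.

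\section{Model Set-up and Assumptions}
\subsection{Notation}
We observe independent continuous random fields $Y_m=\mu+\epsilon_m$, $m=1,\dots,N$, on a closed ball $B\subset\R^D$. Write $\hat\mu_N$ for their average and $\hat\theta$ for a maximiser of $\hat\mu_N$ over $B$. Ties are broken in any measurable way. We use $|\cdot|$ for the Euclidean norm and the operator norm, and $B_r(t)$ for the closed ball of radius $r$ about $t$. For a positive definite matrix $H$ let $\|x\|_H^2=x^THx$. The \textbf{oscillation} of $f$ on a set $E$ is $\osc_E f=\sup_{s,t\in E}|f(s)-f(t)|$. The total variation distance between probability measures is $d_{TV}(P,Q)=\sup_E|P(E)-Q(E)|$.

\subsection{Assumptions on the Noise}
The distributional results of Section \ref{S:dist} concern a single noise field $\eta$ on $\R^D$.

\begin{ass}\label{ass:noise}
The field $\eta$ is a.s.\ continuous and satisfies $\eta(t)=o(|t|^2)$ a.s.\ as $|t|\to\infty$. It has \textbf{stationary increments}, meaning that the law of $\eta(a+\cdot)-\eta(a)$ does not depend on $a\in\R^D$.
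\end{ass}

For Gaussian fields the growth condition is automatic.

\begin{lem}\label{lem:growth}
Let $\eta$ be a continuous centred Gaussian field with stationary increments. Let $b>0$ and $M=\E\osc_{[0,b]^D}\eta$. There is a constant $C$, depending only on $D$, such that for $x\ge1$, with probability at least $1-Ce^{-x^2/(4\pi)}$,
\[
|\eta(t)-\eta(0)|\le CxM(1+|t|/b)^{3/2}\quad\text{for all }t\in\R^D .
\]
In particular $\eta$ satisfies Assumption \ref{ass:noise}.
\end{lem}

\subsection{Assumptions on the Signal}
We first work with signals that are concave on all of $\R^D$.

\begin{defn}
Given matrices $0\prec H_-\preceq H_+$, let $\mathcal C(H_-,H_+)$ be the class of $C^2$ functions $f:\R^D\to\R$ such that $H_-\preceq-\nabla^2f(t)\preceq H_+$ for all $t$.
\end{defn}

\begin{lem}\label{lem:unique}
If $\eta$ satisfies Assumption \ref{ass:noise} and $f\in\mathcal C(H_-,H_+)$, then $f+\eta$ a.s.\ has a unique maximiser over $\R^D$.
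\end{lem}

Denote this maximiser by $T_f$ and let $\nu_f$ be the law of $-\nabla f(T_f)$. Translating $f$ does not change $\nu_f$. For a parabola we write
\[
Z_H=\argmax_{t\in\R^D}\big\{\eta(t)-\tfrac12\|t\|_H^2\big\}
\]
and let $\nu_H$ be the corresponding law, which is that of $HZ_H$.

The confidence regions of Section \ref{S:CR} do not require concavity. They use the following local condition, in which $L\ge1$ is a constant.

\begin{ass}\label{ass:signal}
The ball $B$ has diameter at most $L$ and contains $B_{1/L}(\theta)$. The mean $\mu$ is $C^4$ on $B$, its partial derivatives of orders one to four are bounded by $L$, and
\[
\mu(\theta)-\mu(t)\ge|t-\theta|^2/L\quad\text{for all }t\in B .
\]
\end{ass}

When this holds we write $H=-\nabla^2\mu(\theta)$, so that $H\succeq(2/L)I$.

\section{The distribution of the observed peak}\label{S:dist}
\subsection{An exact formula}
For $f\in\mathcal C(H_-,H_+)$ the map $-\nabla f$ is a $C^1$ diffeomorphism of $\R^D$. Let $u$ be its inverse and put $G(x)=-\nabla^2f(u(x))$, so that $Du=G^{-1}$. When $\eta$ is differentiable, define the \textbf{contact event}
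\[
\mathcal K_f=\big\{\eta(t)+f(u_0+t)\le\eta(0)+f(u_0)\text{ for all }t\big\},\qquad u_0=u(\nabla\eta(0)).
\]
It says that some translate of $f$, added to the noise, has a global maximum at the origin.

\begin{prop}\label{prop:formula}
Let $\eta$ satisfy Assumption \ref{ass:noise} and be a.s.\ $C^2$, and let $f\in\mathcal C(H_-,H_+)$. Then for every Borel function $\psi\ge0$,
\begin{equation}\label{eq:formula}
\int\psi\,d\nu_f=\E\left[\psi(\nabla\eta(0))\,\frac{\det\big(G(\nabla\eta(0))-\nabla^2\eta(0)\big)}{\det G(\nabla\eta(0))}\,1_{\mathcal K_f}\right].
\end{equation}
\end{prop}

\begin{proof}
Let $\Gamma$ be the closed set of points $t$ such that $\eta(t+\cdot)$ belongs to $\mathcal K_f$, and put $\Psi(t)=t-u(\nabla\eta(t))$. By the first order condition, $t$ maximises $\eta+f(\cdot-a)$ if and only if $t\in\Gamma$ and $\Psi(t)=a$. For almost every $a$ there is exactly one such point $t(a)$, by Lemma \ref{lem:unique} and Fubini's theorem.

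The map $\Psi$ is $C^1$, with Jacobian
\[
J(t)=\det\big(G(\nabla\eta(t))-\nabla^2\eta(t)\big)\big/\det G(\nabla\eta(t)).
\]
On $\Gamma$ the matrix in the numerator is positive semi-definite, by the second order condition. Let $Q$ be the unit cube. The area formula \citep[Section 3.3]{EG} gives
\[
\int_{Q\cap\Gamma}\psi(\nabla\eta(t))J(t)\,dt=\int_{\R^D}\psi\big(-\nabla f(t(a)-a)\big)\,1[t(a)\in Q]\,da .
\]
Now take expectations. The integrand on the left is a function of $\eta(t+\cdot)-\eta(t)$, so the left side becomes the right side of \eqref{eq:formula}. Since $t(a)-a$ has the law of $T_f$, the right side becomes
\[
\E\Big[\psi(-\nabla f(T_f))\int_{\R^D}1[a+T_f\in Q]\,da\Big]=\int\psi\,d\nu_f .\qedhere
\]
\end{proof}

For a parabola, $G=H$ and the contact event is
\begin{equation}\label{eq:KH}
\mathcal K_H=\big\{\eta(t)-\eta(0)-t^T\nabla\eta(0)\le\tfrac12\|t\|_H^2\text{ for all }t\big\}.
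\end{equation}
This set increases with $H$, and it is a convex set of paths. The next two theorems come from these two properties.

\subsection{Comparison of signals}
\begin{thm}\label{thm:comp}
Let $\eta$ satisfy Assumption \ref{ass:noise} and let $f\in\mathcal C(H_-,H_+)$. Then, as measures on $\R^D$,
\begin{equation}\label{eq:comp}
\frac{\det H_-}{\det H_+}\,\nu_{H_-}\;\le\;\nu_f\;\le\;\frac{\det H_+}{\det H_-}\,\nu_{H_+}.
\end{equation}
Consequently, for all $f,g\in\mathcal C(H_-,H_+)$,
\begin{equation}\label{eq:tv}
d_{TV}(\nu_f,\nu_g)\le1-\frac{\det H_-}{\det H_+}.
\end{equation}
If $H_\pm=(1\pm\delta)H$, the right side of \eqref{eq:tv} is at most $2D\delta$.
\end{thm}

\begin{proof}
Suppose first that $\eta$ is $C^2$. Since $\nabla\eta(0)=-\nabla f(u_0)$, the event $\mathcal K_f$ says that
\[
\eta(t)-\eta(0)-t^T\nabla\eta(0)\le f(u_0)+t^T\nabla f(u_0)-f(u_0+t)\quad\text{for all }t .
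\]
By Taylor's theorem the right side lies between $\frac12\|t\|^2_{H_-}$ and $\frac12\|t\|^2_{H_+}$. Hence $\mathcal K_{H_-}\subset\mathcal K_f\subset\mathcal K_{H_+}$. Write $G=G(\nabla\eta(0))$, so that $H_-\preceq G\preceq H_+$. The determinant is monotone on positive semi-definite matrices, and so
\[
\frac{\det(H_--\nabla^2\eta(0))}{\det H_+}1_{\mathcal K_{H_-}}\le\frac{\det(G-\nabla^2\eta(0))}{\det G}1_{\mathcal K_f}\le\frac{\det(H_+-\nabla^2\eta(0))}{\det H_-}1_{\mathcal K_{H_+}}.
\]
Applying Proposition \ref{prop:formula} to $f$ and to the two parabolas gives \eqref{eq:comp}.

For general $\eta$, let $\eta^{(j)}$ be its convolution with a smooth probability density supported in $B_{1/j}(0)$. These fields are smooth and have stationary increments. They converge to $\eta$ locally uniformly, and $\sup_j|\eta^{(j)}(t)|=o(|t|^2)$. The maximisers of $f+\eta^{(j)}$ therefore stay in a compact set, and by Lemma \ref{lem:unique} they converge a.s.\ to $T_f$. The same holds for the parabolas. Thus all three measures in \eqref{eq:comp} converge weakly. The inequalities pass to the limit because they can be tested on bounded continuous functions $\psi\ge0$.

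Finally, $\nu_f$ and $\nu_g$ both dominate a measure of mass $\det H_-/\det H_+$, which gives \eqref{eq:tv}. The last claim follows from Bernoulli's inequality, since $1-(1-\delta)/(1+\delta)\le2\delta$.
\end{proof}

\begin{rmk}
The bound \eqref{eq:tv} cannot be improved, even for smooth stationary Gaussian noise. Take $H_\pm$ diagonal and $\eta(t)=c\sum_j(\xi_j\cos t_j+\xi_j'\sin t_j)$, with i.i.d.\ standard normal coefficients. As $c\to\infty$, both $Z_{H_\pm}$ converge to the maximiser of $\eta$ nearest the origin, which is uniform on $[-\pi,\pi]^D$. So $\nu_{H_\pm}$ converge weakly to the uniform laws on two nested boxes. These are at distance $1-\det H_-/\det H_+$, and $d_{TV}$ is weakly lower semi-continuous.
\end{rmk}

\subsection{Gaussian noise}
A probability measure $P$ on $\R^D$ is \textbf{log-concave} if $P(\lambda E+(1-\lambda)E')\ge P(E)^\lambda P(E')^{1-\lambda}$ for all compact $E,E'$ and $0<\lambda<1$.

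\begin{thm}\label{thm:lc}
Let $\eta$ be a continuous centred Gaussian field on $\R^D$ with stationary increments, and let $H\succ0$. Then the law of $Z_H$ is symmetric and log-concave. Unless $\eta$ is a.s.\ constant, this law has an even log-concave density on a non-zero linear subspace. Moreover, for every norm $\|\cdot\|$, the function $F(s)=\P(\|Z_H\|\le s)$ satisfies
\begin{equation}\label{eq:anti}
F(\lambda s)-F(s)\le D\log\lambda\qquad(s\ge0,\ \lambda\ge1).
\end{equation}
\end{thm}

If $\eta(t)=\xi^Tt$ with $\xi\sim\mathcal N(0,\Lambda)$, then $Z_H\sim\mathcal N(0,H^{-1}\Lambda H^{-1})$, which is the limit in \cite{DNS}. If $\eta$ is two-sided Brownian motion, then $Z_H$ has Chernoff's distribution up to scale. The theorem also covers fractional Brownian fields, and every limit law of \cite{KP} whose Gaussian process has stationary increments.

Inequality \eqref{eq:anti} lets us pass from the gradient at the peak to the peak itself. The result is a bound of Berry--Esseen type in which the approximating law need not be normal.

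\begin{cor}\label{cor:BE}
Let $\eta$ be as in Theorem \ref{thm:lc}. Let $f\in\mathcal C((1-\delta)H,(1+\delta)H)$, with $\delta\le1/2$, have its maximum at $\theta$. Then
\[
\sup_{s\ge0}\big|\P(\|T_f-\theta\|_H\le s)-\P(\|Z_H\|_H\le s)\big|\le4D\delta .
\]
\end{cor}

\section{Confidence Regions}\label{S:CR}
The results above show that, to simulate the error of the observed peak, we only need copies of the noise and an estimate of the Hessian of the signal.

\subsection{Construction}
For the copies, let $(O_{im})$, with $0\le i\le N-1$ and $1\le m\le N$, be an orthogonal matrix whose row $0$ has all entries equal to $N^{-1/2}$. Put
\[
\eta_0=\hat\mu_N-\mu,\qquad\eta_i=N^{-1/2}\sum_{m=1}^NO_{im}Y_m\quad(1\le i\le N-1).
\]
The \textbf{contrast fields} $\eta_1,\dots,\eta_{N-1}$ are observable and do not involve $\mu$.

For the Hessian, take a step $h>0$, let $e_1,\dots,e_D$ be the standard basis and set
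\[
\hat H_{jl}=-\frac1{4h^2}\sum_{\sigma,\sigma'\in\{-1,1\}}\sigma\sigma'\,\hat\mu_N(\hat\theta+\sigma he_j+\sigma'he_l).
\]
If one of these points lies outside $B$, or the matrix is not positive definite, set $\hat H=I$ instead. The $i$th Monte Carlo peak about a centre $t$ is
\[
\theta_i^*(t)=\argmax_{s\in B}\big\{\eta_i(s)-\tfrac12\|s-t\|_{\hat H}^2\big\}.
\]
We use $n\le N-1$ of the contrasts and fix $1\le k\le n$. The nominal level is $k/(n+1)$.

\subsection{Monte Carlo Confidence Regions for Gaussian noise}
Fix an invertible matrix $A$, which determines the shape of the region. Let $S_{(k)}$ be the $k$th smallest of the numbers $S_i=|A\hat H(\theta^*_i(\hat\theta)-\hat\theta)|$, $1\le i\le n$, and define
\begin{equation}\label{eq:R}
R=\big\{t:|A\hat H(\hat\theta-t)|\le S_{(k)}\big\}.
\end{equation}
We allow the smoothness of the noise to vary over the image, as in the deformation model of \cite{SG}.

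\begin{ass}\label{ass:gauss}
The $\epsilon_m$ are i.i.d.\ with the law of $\tilde\epsilon\circ\phi$. Here $\tilde\epsilon$ is a continuous centred Gaussian field on $\R^D$ with stationary increments. The map $\phi:B\to\R^D$ is $C^3$, its partial derivatives of orders one to three are bounded by $L$, and $|\phi(s)-\phi(t)|\ge|s-t|/L$ for $s,t\in B$.
\end{ass}

Neither $\phi$ nor the covariance of $\tilde\epsilon$ is used in computing $R$. Define the \textbf{noise level}
\[
\omega=\E\osc_B\eta_0=N^{-1/2}\,\E\osc_B\epsilon_1 .
\]

\begin{thm}\label{thm:gauss}
Suppose that Assumptions \ref{ass:signal} and \ref{ass:gauss} hold and that $0<\omega\le1/2$. There is a constant $C$, depending only on $D$, $L$ and $|A||A^{-1}|$, such that for all $1\le k\le n\le N-1$ and every fixed $h>0$,
\[
\Big|\P(\theta\in R)-\frac k{n+1}\Big|\le C\Big(h^2+\frac{\omega\sqrt{\log(1/\omega)}}{h^2}\Big).
\]
If $n\le N-2$ and the step is chosen from an unused contrast as $h=(\osc_B\eta_{n+1})^{1/4}$, then
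\[
\Big|\P(\theta\in R)-\frac k{n+1}\Big|\le C\sqrt{\omega\log(1/\omega)} .
\]
\end{thm}

The coverage thus tends to the nominal level along every sequence of such models with $\omega\to0$, whether or not the peak location has a limit law. For unit variance noise obtained by Gaussian smoothing of white noise at scale $\ell$, we have $\omega=O(\sqrt{\log(2+1/\ell)/N})$. So $\ell$ may shrink at any sub-exponential rate in $N$. With $J$ peaks in separate balls, a union bound gives joint coverage, with $J$ times the error term.

\begin{rmk}
No efficiency is lost in the classical setting. The proof shows that the conditional distribution function of the $S_i$ is uniformly close to the distribution function of $|AH(\hat\theta-\theta)|$. Suppose that the noise is fixed and satisfies the assumptions of Theorem 4.1 of \cite{DNS}, with a non-singular gradient covariance $\Lambda$ at $\theta$. Take $A=\Lambda^{-1/2}$ and the data-driven step, and let $n\to\infty$ with $k/(n+1)\to1-\alpha$. Then $\hat H\to H$ and $NS_{(k)}^2\to\chi^2_{D,1-\alpha}$ in probability, so $R$ is asymptotically their ellipsoid.
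\end{rmk}

\subsection{Non-Gaussian and non-stationary noise}
Now suppose only that the $\epsilon_m$ are independent and continuous, and that $\epsilon_m$ has the same law as $-\epsilon_m$ for each $m$. Let $n+1$ be a power of two that divides $N$. Choose sign vectors $w_0=(1,\dots,1),w_1,\dots,w_n\in\{-1,1\}^N$ that form a group under entrywise multiplication and whose entries sum to zero for $i\ge1$. The Walsh functions provide such a choice. Take $O_{im}=w_i(m)/\sqrt N$ for $i\le n$. This use of a subgroup of sign changes follows \cite{Hartigan} and \cite{KH}.

Without stationarity we simulate about each candidate location. Let $S_{(k)}(t)$ be the $k$th smallest of $|\theta_i^*(t)-t|$, $1\le i\le n$. For $0<\kappa\le1$ define
\[
R^+=\{t\in B:|\hat\theta-t|\le(1+\kappa)S_{(k)}(t)\},\qquad R^-=\{t\in B:(1+\kappa)|\hat\theta-t|<S_{(k)}(t)\}.
\]

\begin{thm}\label{thm:general}
Let the noise be as just described, fix $h>0$, and let $\rho,p$ satisfy $\P(\osc_B\eta_0>\rho^2)\le p$. Let $\Theta$ be a ball of radius $1/L$. For each $\theta\in\Theta$ let $\mu_\theta$ satisfy Assumption \ref{ass:signal}, with peak $\theta$ and a common matrix $H$. Then there is a function $e:\Theta\to[0,1]$ such that, when the mean is $\mu_\theta$,
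\[
\P(\theta\in R^+)\ge\frac k{n+1}-e(\theta),\qquad\P(\theta\in R^-)\le\frac k{n+1}+e(\theta),
\]
and, for a constant $C$ depending only on $D$ and $L$,
\begin{equation}\label{eq:avg}
\frac1{\mathrm{vol}(\Theta)}\int_\Theta e(\theta)\,d\theta\le2p+\frac C\kappa\Big(h^2+\frac{\rho^2}{h^2}\Big).
\end{equation}
If each $\epsilon_m$ is the restriction of a field with stationary increments, then $e(\theta)$ is bounded by the right side of \eqref{eq:avg} for every $\theta\in\Theta$.
\end{thm}

The first inequality gives the coverage of $R^+$. The second shows that its radius is correctly calibrated up to a factor $(1+\kappa)^2$. No moments are needed and the subjects need not be identically distributed.

\subsection{Regions based on the observed Hessian}
The regions of \cite{DNS} use the Hessian of $\hat\mu_N$ at $\hat\theta$. When the noise is rough this measures the curvature of the noise and not that of the signal. Let $D=1$, $B=[-1,1]$ and $\mu(t)=-t^2/2$. Let the $\epsilon_m$ be i.i.d.\ centred Gaussian with covariance $\exp(-(s-t)^2/(2\ell^2))$, so that $\epsilon_1'$ and $\epsilon_1''$ have variances $\Lambda=\ell^{-2}$ and $\Omega=3\ell^{-4}$. With these parameters known, their asymptotic interval is
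\[
\{t:N\hat\mu_N''(\hat\theta)^2(\hat\theta-t)^2/\Lambda<\chi^2_{1,1-\alpha}\}.
\]
Their Monte Carlo interval, with infinitely many draws and no truncation, is centred at $\hat\theta$. Its half-width is the $1-\alpha$ quantile of $|U/V|$, for independent $U\sim\mathcal N(0,\Lambda/N)$ and $V\sim\mathcal N(\hat\mu''_N(\hat\theta),\Omega/N)$.

\begin{prop}\label{prop:fail}
In this model fix $0<\alpha<1$ and let $N\to\infty$, with $N\ell^4\to0$ and $\log(1/\ell)=o(N)$. Then the coverage of both of these intervals tends to zero. The coverage of $R$, with the data-driven step, is $k/(n+1)+o(1)$.
\end{prop}

\section{Discussion}
The CLT for the peak location makes two approximations: it replaces the signal by a parabola and the noise by a linear function. Theorem \ref{thm:comp} shows that, under stationarity, the cost of the first is bounded independently of the noise. Only the second can break down as the noise becomes rough, and the contrast fields make it unnecessary. For Gaussian noise the normal limit is then replaced by a family of symmetric log-concave laws, which is regular enough to calibrate confidence regions uniformly.

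Some questions remain open. We have not treated Cohen's $d$, since the contrasts do not provide copies of the sample variance field. We assume that the peak is non-degenerate and that $B$ is chosen in advance, so selection effects of the kind studied by \cite{GT} are not covered. For general non-stationary noise our guarantee is an average over the position of the peak. Finally, we do not claim that the rate in Theorem \ref{thm:gauss} is optimal, and we have not studied its constant numerically.

\begin{thebibliography}{99}
\bibitem[Abrevaya and Huang(2005)]{AH} J.~Abrevaya and J.~Huang. On the bootstrap of the maximum score estimator. \emph{Econometrica}, 73:1175--1204, 2005.
\bibitem[Adler and Taylor(2007)]{AT} R.~J. Adler and J.~E. Taylor. \emph{Random Fields and Geometry}. Springer, 2007.
\bibitem[Aza\"is and Wschebor(2009)]{AW} J.-M. Aza\"is and M.~Wschebor. \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley, 2009.
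\bibitem[Balabdaoui and Wellner(2014)]{BW} F.~Balabdaoui and J.~A. Wellner. Chernoff's density is log-concave. \emph{Bernoulli}, 20:231--244, 2014.
\bibitem[Borell(1974)]{Borell74} C.~Borell. Convex measures on locally convex spaces. \emph{Arkiv f\"or Matematik}, 12:239--252, 1974.
\bibitem[Borell(1975)]{Borell75} C.~Borell. Convex set functions in $d$-space. \emph{Periodica Mathematica Hungarica}, 6:111--136, 1975.
\bibitem[Cattaneo et~al.(2020)]{CJN} M.~D. Cattaneo, M.~Jansson, and K.~Nagasawa. Bootstrap-based inference for cube root asymptotics. \emph{Econometrica}, 88:2203--2219, 2020.
\bibitem[Cattaneo et~al.(2025)]{CCJN} M.~D. Cattaneo, G.~F. Cox, M.~Jansson, and K.~Nagasawa. Continuity of the distribution function of the argmax of a Gaussian process. arXiv:2501.13265, 2025.
\bibitem[Chernoff(1964)]{Chernoff} H.~Chernoff. Estimation of the mode. \emph{Annals of the Institute of Statistical Mathematics}, 16:31--41, 1964.
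\bibitem[Davenport et~al.(2022)]{DNS} S.~Davenport, T.~E. Nichols, and A.~Schwartzman. Confidence regions for the location of peaks of a smooth random field. arXiv:2208.00251, 2022.
\bibitem[Evans and Gariepy(1992)]{EG} L.~C. Evans and R.~F. Gariepy. \emph{Measure Theory and Fine Properties of Functions}. CRC Press, 1992.
\bibitem[Green and Taylor(2025)]{GT} A.~Green and J.~Taylor. Inference for location and height of peaks of a standardized field after selection. arXiv:2512.04059, 2025.
\bibitem[Groeneboom(1989)]{Groeneboom} P.~Groeneboom. Brownian motion with a parabolic drift and Airy functions. \emph{Probability Theory and Related Fields}, 81:79--109, 1989.
\bibitem[Hartigan(1969)]{Hartigan} J.~A. Hartigan. Using subsample values as typical values. \emph{Journal of the American Statistical Association}, 64:1303--1317, 1969.
\bibitem[Kim and Pollard(1990)]{KP} J.~Kim and D.~Pollard. Cube root asymptotics. \emph{Annals of Statistics}, 18:191--219, 1990.
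\bibitem[Koning and Hemerik(2024)]{KH} N.~W. Koning and J.~Hemerik. More efficient exact group invariance testing: using a representative subgroup. \emph{Biometrika}, 111:441--458, 2024.
\bibitem[Lata{\l}a(1999)]{Latala} R.~Lata{\l}a. On the equivalence between geometric and arithmetic means for log-concave measures. In \emph{Convex Geometric Analysis}, MSRI Publications 34, pages 123--127, 1999.
\bibitem[Pr\'ekopa(1973)]{Prekopa} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Scientiarum Mathematicarum}, 34:335--343, 1973.
\bibitem[Samorodnitsky and Shen(2013)]{SS} G.~Samorodnitsky and Y.~Shen. Is the location of the supremum of a stationary process nearly uniformly distributed? \emph{Annals of Probability}, 41:3494--3517, 2013.
\bibitem[Sampson and Guttorp(1992)]{SG} P.~D. Sampson and P.~Guttorp. Nonparametric estimation of nonstationary spatial covariance structure. \emph{Journal of the American Statistical Association}, 87:108--119, 1992.
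\bibitem[Savin(2007)]{Savin} O.~Savin. Small perturbation solutions for elliptic equations. \emph{Communications in Partial Differential Equations}, 32:557--578, 2007.
\bibitem[Skovgaard(1990)]{Skovgaard} I.~M. Skovgaard. On the density of minimum contrast estimators. \emph{Annals of Statistics}, 18:779--789, 1990.
\end{thebibliography}

\appendix
\section{Proofs for Sections 2 and 3}
\subsection{Proof of Lemma \ref{lem:growth}}
Let $\eta$ be a continuous centred Gaussian field on a compact set $E$, and put $M=\E\osc_E\eta$, which is finite. Every increment of $\eta$ has variance at most $\pi M^2/2$. The Borell--TIS inequality \citep[Theorem 2.1.1]{AT} thus gives $\P(\osc_E\eta>xM)\le e^{-(x-1)^2/\pi}$ for $x\ge1$. It follows that
\begin{equation}\label{eq:borell}
\P(\osc_E\eta>xM)\le2e^{-x^2/(4\pi)}\qquad(x>0),
\end{equation}
the right side being larger than one for $x\le2$.

Apply \eqref{eq:borell} to each cube $b(j+[0,1]^D)$, $j\in\mathbb Z^D$, with $x(1+|j|)^{1/2}$ in place of $x$. For $x\ge1$ the exceptional probabilities sum to at most $Ce^{-x^2/(4\pi)}$. A point $t$ is joined to the origin by a chain of at most $C(1+|t|/b)$ adjacent cubes, each with $|j|\le C(1+|t|/b)$. Summing the oscillations along the chain gives the stated bound. Letting $x\to\infty$ shows that $\eta(t)=O(|t|^{3/2})$ a.s. \qed

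\subsection{Proof of Lemma \ref{lem:unique}}
By the growth condition, $V(a)=\max_t\{\eta(t)+f(t-a)\}$ is finite and attained for every $a$. The function $V(a)+\frac12\|a\|_{H_+}^2$ is a supremum of convex functions, so $V$ is differentiable almost everywhere. If $t$ is a maximiser at $a$, then $V(a')-f(t-a')$ is minimised at $a'=a$. At a point of differentiability this gives $\nabla V(a)=-\nabla f(t-a)$, which determines $t$. So the maximiser is unique for almost every $a$. The probability of uniqueness does not depend on $a$, because the increments are stationary, and by Fubini's theorem it equals one. \qed

\subsection{Proof of Theorem \ref{thm:lc}}
We use two standard facts. A probability measure on $\R^d$ is log-concave if and only if it has a log-concave density on an affine subspace (\cite{Prekopa}, \cite{Borell75}). Linear images and weak limits of log-concave probability measures are log-concave \citep{Borell74}.

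Suppose first that $\eta$ is $C^2$. Let $(t_j)$ be a dense sequence in $\R^D$ and consider the Gaussian vector
\[
X_q=\big(\nabla\eta(0),\ \nabla^2\eta(0),\ \eta(t_1)-\eta(0),\ \dots,\ \eta(t_q)-\eta(0)\big).
\]
Let $\mathcal K^q$ be the event that $\nabla^2\eta(0)\preceq H$ and that the inequality in \eqref{eq:KH} holds at $t_1,\dots,t_q$. This is a convex condition on $X_q$. Since the determinant is log-concave on positive semi-definite matrices,
\[
W_q=\det(H-\nabla^2\eta(0))\,1_{\mathcal K^q}/\det H
\]
is a log-concave function of $X_q$. It is integrable, and $\E W_q\ge1$ by Proposition \ref{prop:formula}. The law of $X_q$ has a log-concave density on a linear subspace, so it stays log-concave after reweighting by $W_q/\E W_q$. Projecting onto the first block shows that
\[
E\mapsto\E\big[W_q1[\nabla\eta(0)\in E]\big]/\E W_q
\]
is log-concave. As $q\to\infty$, $\mathcal K^q$ decreases to $\mathcal K_H$. By dominated convergence and Proposition \ref{prop:formula} these measures converge to $\nu_H$. Hence $\nu_H$ is log-concave, and so is the law of $Z_H$.

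For general $\eta$, the smoothed fields in the proof of Theorem \ref{thm:comp} are Gaussian and their maximisers converge a.s.\ to $Z_H$. So $Z_H$ is again log-concave.

Let $v(t)=\mathrm{var}(\eta(t)-\eta(0))$, which is an even function. The field $\eta-\eta(0)$ has covariance $\frac12(v(s)+v(t)-v(s-t))$, so its law is invariant under $t\mapsto-t$. Hence $Z_H$ is symmetric, and it has an even log-concave density on a linear subspace of some dimension $d\le D$.

Suppose that $d=0$. Then a.s., for almost every $a$, the function $\eta-\frac12\|\cdot-a\|_H^2$ is maximised at $a$. By continuity $|\eta(t)-\eta(a)|\le\frac12\|t-a\|_H^2$ for all $t$ and $a$, so $\eta$ is constant. In this case $F=1$ and \eqref{eq:anti} is trivial.

If $d\ge1$, the density is non-increasing along rays from the origin. A change of variables gives $F(\lambda s)\le\lambda^dF(s)$. Thus $F(\lambda s)-F(s)\le1-\lambda^{-D}\le D\log\lambda$. \qed

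\subsection{Proof of Corollary \ref{cor:BE}}
Let $W=-\nabla f(T_f)$. Then $W=\bar G(T_f-\theta)$, where $\bar G$ is the average of $-\nabla^2f$ along the segment from $\theta$ to $T_f$. The eigenvalues of $H^{-1/2}\bar GH^{-1/2}$ lie in $[1-\delta,1+\delta]$, and so
\[
(1-\delta)\|T_f-\theta\|_H\le|H^{-1/2}W|\le(1+\delta)\|T_f-\theta\|_H .
\]
Let $F$ be the distribution function of $\|Z_H\|_H$. By Theorem \ref{thm:comp},
\[
F((1-\delta)s)-2D\delta\le\P(\|T_f-\theta\|_H\le s)\le F((1+\delta)s)+2D\delta .
\]
The result follows from \eqref{eq:anti}, since $\log(1+\delta)\le-\log(1-\delta)\le2\delta$. \qed

\section{Proofs for Section 4}
In this appendix $c$, $C$ and the constants implicit in $O(\cdot)$ depend only on the parameters allowed in the theorem being proved. Given $\rho$ and $h$ we write
\[
\Delta=h^2+\rho^2/h^2\ge2\rho .
\]
The bounds that we prove are trivial when $\Delta$ exceeds a fixed constant. We may therefore assume that $\Delta$, and with it $h$ and $\rho$, is as small as needed.

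\subsection{The estimated Hessian}
\begin{lem}\label{lem:hess}
Under Assumption \ref{ass:signal}, if $\osc_B\eta_0\le\rho^2$ and $\Delta\le c$, then $|\hat\theta-\theta|\le C\rho$ and $|\hat H-H|\le C\Delta$.
\end{lem}

\begin{proof}
We have $|\hat\theta-\theta|^2/L\le\mu(\theta)-\mu(\hat\theta)\le\eta_0(\hat\theta)-\eta_0(\theta)\le\rho^2$. So all the points used in $\hat H$ lie in $B$. By Taylor's theorem, $\mu$ contributes $-\nabla^2\mu(\hat\theta)+O(h^2)=H+O(\rho+h^2)$ to the matrix of second differences. The noise contributes at most $\rho^2/(2h^2)$ to each entry. In particular the matrix is positive definite when $\Delta$ is small.
\end{proof}

\subsection{A local version of the comparison}
Work under the assumptions of Theorem \ref{thm:gauss}, and set
\[
\rho^2=\omega\sqrt{4\pi\log(1/\omega)} .
\]
Then $\omega\le C\rho$, and $\P(\osc_B\eta_0>\rho^2)\le2\omega$ by \eqref{eq:borell}. Let $\tilde\eta=\tilde\epsilon/\sqrt N$, $\Phi=D\phi(\theta)$ and $\tilde H=\Phi^{-T}H\Phi^{-1}$. The eigenvalues of $\tilde H$ lie in $[c,C]$. Form $Z_{\tilde H}$ using the noise $\tilde\eta$, and let $F$ be the distribution function of $|A\Phi^T\tilde HZ_{\tilde H}|$. Since $\omega>0$, Theorem \ref{thm:lc} shows that $F$ is continuous, that $F(0)=0$ and that \eqref{eq:anti} holds.

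\begin{lem}\label{lem:local}
Let $L'\ge1$. Let $f$ be $C^3$ on $B$, with partial derivatives of orders one to three bounded by $L'$. Suppose that $|\theta'-\theta|\le1/(2L)$ and that $f(\theta')-f(t)\ge|t-\theta'|^2/L'$ on $B$. Let $T$ maximise $f+\tilde\eta\circ\phi$ over $B$. Then, with $C$ depending also on $L'$,
\[
\sup_{s\ge0}\big|\P(|AH(T-\theta')|\le s)-F(s)\big|\le C\big(\rho+|\theta'-\theta|+|\nabla^2f(\theta')+H|\big).
\]
\end{lem}

\begin{proof}
Write $\gamma$ for the sum in brackets, which we may assume to be small. Let $x'=\phi(\theta')$. The set $\phi(B)$ contains a ball of radius $c$ about $x'$, on which $\phi^{-1}$ and $\tilde f=f\circ\phi^{-1}$ have derivatives of orders one to three bounded by $C$. Since $\nabla f(\theta')=0$, the chain rule gives
\[
\nabla\tilde f(x')=0,\qquad-\nabla^2\tilde f(x')=\tilde H+O(\gamma).
\]

\emph{Extension.} Let $q$ be the second order Taylor polynomial of $\tilde f$ at $x'$. Let $\chi$ be a fixed smooth function that equals one on $B_1(0)$ and vanishes outside $B_2(0)$. With $r=C_1\rho$, for a constant $C_1$ chosen below, put
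\[
g(x)=q(x)+\chi\big((x-x')/r\big)\big(\tilde f(x)-q(x)\big).
\]
On $B_{2r}(x')$ the derivatives of $\tilde f-q$ of order $j\le2$ are $O(r^{3-j})$, so $|\nabla^2g-\nabla^2q|\le Cr$ everywhere. Thus $g\in\mathcal C((1-\delta)\tilde H,(1+\delta)\tilde H)$ with $\delta=C(\gamma+r)$, and we may assume that $\delta\le1/2$. The function $g$ is maximised at $x'$ and equals $\tilde f$ on $B_r(x')$. Let $X$ be the maximiser of $g+\tilde\eta$ over $\R^D$.

\emph{Localisation.} The set $\phi(B)$ contains a cube of side $c$, on which the expected oscillation of $\tilde\eta$ is at most $\omega$. By Lemma \ref{lem:growth} and \eqref{eq:borell}, with probability at least $1-C\omega$,
\[
\osc_{\phi(B)}\tilde\eta\le\rho^2\quad\text{and}\quad|\tilde\eta(x)-\tilde\eta(x')|\le C\rho^2(1+|x-x'|)^{3/2}\ \text{ for all }x .
\]
On this event $|T-\theta'|^2\le L'\rho^2$. Also $-\nabla^2g\succeq\tilde H/2$, so
\[
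c|X-x'|^2\le C\rho^2(1+|X-x'|)^{3/2},
\]
which for small $\rho$ forces $|X-x'|\le C\rho$. These constants do not depend on $C_1$. We can therefore choose $C_1$ so that $\phi(T)$ and $X$ both lie in $B_r(x')$. As $g=\tilde f$ there, $\phi(T)$ is also a global maximiser of $g+\tilde\eta$. By Lemma \ref{lem:unique}, $\phi(T)=X$ a.s.\ on this event. Note that $\delta=O(\gamma)$.

\emph{Comparison.} Let $W=-\nabla g(X)$. On the same event,
\[
W=\tilde H(X-x')+O(\gamma|X-x'|),\qquad T-\theta'=\Phi^{-1}(X-x')+O(\gamma|X-x'|).
\]
Since $H\Phi^{-1}=\Phi^T\tilde H$, it follows that $|AH(T-\theta')|=(1+O(\gamma))|A\Phi^TW|$. By Theorem \ref{thm:comp}, the law of $W$ is within $2D\delta$ of the law of $\tilde HZ_{\tilde H}$ in total variation. Hence $\P(|AH(T-\theta')|\le s)$ lies between $F((1-C\gamma)s)-C\gamma$ and $F((1+C\gamma)s)+C\gamma$. Now apply \eqref{eq:anti}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gauss}}
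By orthogonality and Gaussianity, $\eta_0,\dots,\eta_{N-1}$ are i.i.d.\ with the law of $\tilde\eta\circ\phi$. Let $h$ be fixed. Then $\hat\theta$ and $\hat H$ are functions of $\eta_0$, so $S_1,\dots,S_n$ are i.i.d.\ given $\eta_0$. Put
\[
S_0=|A\hat H(\hat\theta-\theta)|,\qquad\hat P=\P(S_1<S_0\mid\eta_0),\qquad U=F\big(|AH(\hat\theta-\theta)|\big).
\]
We have $\theta\in R$ if and only if at most $k-1$ of the $S_i$ are smaller than $S_0$. Let $\beta$ be the $k$th smallest of $n$ independent uniform variables, independent of the data. Then
\begin{equation}\label{eq:beta}
\P(\theta\in R)=\P(\hat P<\beta),\qquad\E\beta=k/(n+1).
\end{equation}

Lemma \ref{lem:local} with $f=\mu$ and $\theta'=\theta$, together with the continuity of $F$, gives
\begin{equation}\label{eq:unif}
\sup_{0\le y\le1}|\P(U\le y)-y|\le C\rho .
\end{equation}

Now consider the event $\{\osc_B\eta_0\le\rho^2\}$, which has probability at least $1-2\omega$. On it, Lemma \ref{lem:hess} gives $|\hat\theta-\theta|+|\hat H-H|\le C\Delta$. In particular
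\[
|A\hat Hx|=(1+O(\Delta))|AHx|\quad\text{uniformly in }x .
\]
Given $\eta_0$, apply Lemma \ref{lem:local} to the noise $\eta_1$, with $f=-\frac12\|\cdot-\hat\theta\|^2_{\hat H}$ and $\theta'=\hat\theta$. Its hypotheses hold with $L'$ depending only on $D$ and $L$. Using \eqref{eq:anti} to exchange $\hat H$ and $H$, we find that the conditional distribution function of $S_1$ is uniformly within $C\Delta$ of $F$. So $|\hat P-F(S_0)|\le C\Delta$. A further use of \eqref{eq:anti} gives $|F(S_0)-U|\le C\Delta$.

Substituting into \eqref{eq:beta},
\[
\P(U<\beta-C\Delta)-2\omega\le\P(\theta\in R)\le\P(U<\beta+C\Delta)+2\omega .
\]
By \eqref{eq:unif} and the independence of $\beta$, both bounds equal $\E\beta+O(\Delta)$. This proves the first claim.

For the second, condition on $\eta_{n+1}$, which is independent of $\eta_0,\dots,\eta_n$. The coverage error is then at most $C(\E h^2+\rho^2\,\E h^{-2})$. Jensen's inequality gives $\E h^2\le\omega^{1/2}$. For a centred Gaussian vector $X$ and a seminorm with $\E\|X\|>0$, we have $\P(\|X\|\le y\,\E\|X\|)\le Cy$ for all $y>0$, with an absolute constant \citep{Latala}. This extends to $\osc_B$, which is an increasing limit of finite dimensional seminorms. So $\P(h^4\le y\omega)\le Cy$, and integrating gives $\E h^{-2}\le C\omega^{-1/2}$. The total is at most $C\sqrt{\omega\log(1/\omega)}$. \qed

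\subsection{Stable positions}
For Theorem \ref{thm:general} we need a comparison that holds path by path. Let $\eta$ be a continuous function on $B$ and let $0<\tau\le1/2$. Call $a\in\Theta$ \textbf{stable} for $\eta$ if there is a point $z\in B_{1/L}(a)$ such that
\begin{equation}\label{eq:stable}
\eta(t)-\tfrac12\|t-a\|_H^2+\tfrac\tau2\|t-z\|_H^2\le\eta(z)-\tfrac12\|z-a\|_H^2\quad\text{for all }t\in B_{1/L}(a).
\end{equation}
The stable points form a closed set. At such a point, $z$ is the unique maximiser of $\eta-\frac12\|\cdot-a\|_H^2$ on $B_{1/L}(a)$.

\begin{lem}\label{lem:stable}
If $\osc_B\eta\le\rho^2$, the unstable points occupy at most a fraction $D\tau+C\rho$ of $\Theta$.
\end{lem}

\begin{proof}
For $b\in\Theta$, let $z$ be any maximiser of $\eta-\frac12(1-\tau)\|\cdot-b\|_H^2$ over $B$, and put $a=(1-\tau)b+\tau z$. Then $\|z-b\|_H\le2\rho$, so $a$, $b$ and $z$ are within $C\rho$ of each other. Expanding the squares shows that
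\[
-\|t-a\|_H^2+\tau\|t-z\|_H^2+(1-\tau)\|t-b\|_H^2
\]
does not depend on $t$. Hence \eqref{eq:stable} holds, and $a$ is stable provided that it lies in $\Theta$.

Given two such triples $(b,z,a)$ and $(b',z',a')$, adding the two optimality inequalities gives $(z-z')^TH(b-b')\ge0$. Therefore
\[
\|a-a'\|_H\ge(1-\tau)\|b-b'\|_H .
\]
Let $\Theta'$ be the ball concentric with $\Theta$ whose radius is smaller by $C\rho$. The points $a$ obtained from $b\in\Theta'$ form a compact subset of $\Theta$. The map $a\mapsto b$ sends this set onto $\Theta'$ and is $(1-\tau)^{-1}$-Lipschitz for $\|\cdot\|_H$. So the stable points have volume at least
\[
(1-\tau)^D\,\mathrm{vol}(\Theta')\ge(1-D\tau-C\rho)\,\mathrm{vol}(\Theta).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:general}}
For $0\le i\le n$ we have $\eta_i=N^{-1}\sum_mw_i(m)\epsilon_m$. Replacing each $\epsilon_m$ by $w_j(m)\epsilon_m$ preserves the joint law of the noise and permutes the $\eta_i$. The law of $(\eta_0,\dots,\eta_n)$ is thus invariant under a transitive group of permutations.

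Put $\tau=8C_2\Delta/\kappa$, with $C_2$ as in \eqref{eq:pert} below. We may assume that $\tau\le1/2$, since otherwise the result holds with $e=1$. Fix $\theta\in\Theta$. Call an index $i$ \emph{good} if $\osc_B\eta_i\le\rho^2$ and $\theta$ is stable for $\eta_i$, and \emph{bad} otherwise. For good $i$ let $z_i$ be the point in \eqref{eq:stable} and put $d_i=|z_i-\theta|$, so that $d_i\le C\rho$. Define
\[
e(\theta)=\P(\text{the index }0\text{ is bad}).
\]
By Lemma \ref{lem:stable} and Fubini's theorem, the average over $\Theta$ of $\P(\theta\text{ is unstable for }\eta_0)$ is at most $p+D\tau+C\rho$. Adding $p$ gives \eqref{eq:avg}. If the increments are stationary, this probability does not depend on $\theta$, which gives the pointwise bound.

\emph{Perturbation.} Suppose that the index $0$ is good, so that $|\hat H-H|\le C\Delta$ by Lemma \ref{lem:hess}. Put $t_0=\hat\theta$ and $f_0=\mu_\theta$. For $i\ge1$ put $t_i=\theta_i^*(\theta)$ and $f_i=-\frac12\|\cdot-\theta\|_{\hat H}^2$. In each case $t_i$ maximises $f_i+\eta_i$ over $B$. If $i$ is good then $|t_i-\theta|\le C\rho$. The function $g_i=f_i+\frac12\|\cdot-\theta\|_H^2$ satisfies $|\nabla g_i(t)|\le C\Delta|t-\theta|$ when $|t-\theta|\le C\rho$. By \eqref{eq:stable} and the optimality of $t_i$,
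\[
\tfrac\tau2\|t_i-z_i\|_H^2\le g_i(t_i)-g_i(z_i)\le C\Delta\max(|t_i-\theta|,d_i)\,|t_i-z_i| .
\]
Hence, for a constant $C_2$ that does not depend on $\tau$,
\begin{equation}\label{eq:pert}
|t_i-z_i|\le\frac{C_2\Delta}\tau\max(|t_i-\theta|,d_i)=\frac\kappa8\max(|t_i-\theta|,d_i).
\end{equation}
Each of $|t_i-\theta|$ and $d_i$ is thus at least $1-\kappa/8$ times the other. Since $(1+\kappa)(1-\kappa/8)^2\ge1$, we obtain for all good $i,j$ that
\begin{equation}\label{eq:order}
(1+\kappa)|t_i-\theta|<|t_j-\theta|\quad\Longrightarrow\quad d_i<d_j .
\end{equation}

\emph{Counting.} Let $\mathcal J$ be the set of good indices $j$ for which at least $k$ indices $i$ are either bad, or good with $d_i<d_j$. List the bad indices first and then the good ones in increasing order of $d_i$. Every member of $\mathcal J$ has at least $k$ predecessors, so $\mathcal J$ has at most $n+1-k$ members. The definition of $\mathcal J$ treats the $\eta_i$ symmetrically. By transitivity,
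\[
\P(0\in\mathcal J)\le1-k/(n+1).
\]
If $\theta\notin R^+$, then at least $k$ indices $i\ge1$ have $(1+\kappa)|t_i-\theta|<|t_0-\theta|$. If in addition $0$ is good, then $0\in\mathcal J$ by \eqref{eq:order}. So $\P(\theta\notin R^+)\le1-k/(n+1)+e(\theta)$.

If $\theta\in R^-$, then at least $n+1-k$ indices $i\ge1$ have $|t_i-\theta|>(1+\kappa)|t_0-\theta|$. The same argument, with the order of the good indices reversed and $n+1-k$ in place of $k$, gives $\P(\theta\in R^-)\le k/(n+1)+e(\theta)$. \qed

\subsection{Proof of Proposition \ref{prop:fail}}
Here $\omega=O(\sqrt{\log(1/\ell)/N})\to0$, so the claim about $R$ follows from Theorem \ref{thm:gauss}. Moreover $\hat\theta\to0$ in probability, so $\hat\theta$ is an interior critical point with probability tending to one.

Put $f(x)=\sqrt N\hat\mu_N(\ell x)$ and $\hat x=\hat\theta/\ell$. Then $f(x)=\xi(x)-ax^2/2$ on $|x|\le1/\ell$, where $\xi$ has covariance $e^{-(x-y)^2/2}$ and $a=\sqrt N\ell^2\to0$. For each fixed $M$ the maximum of $f$ over $[-M,M]$ is bounded in probability. Its global maximum tends to infinity in probability, because $\sup_{\R}\xi=\infty$ a.s. Hence $|\hat x|\to\infty$ in probability.

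Given the data, the Monte Carlo ratio $U/V$ has the law of $\ell\,\zeta/(f''(\hat x)+\sqrt3\,\zeta')$, for independent standard normal $\zeta$ and $\zeta'$. The absolute value of the denominator is stochastically larger than $\sqrt3|\zeta'|$. So the half-width of the interval is at most $\ell$ times a constant depending only on $\alpha$. Its coverage tends to zero because $|\hat x|\to\infty$.

The asymptotic interval contains $\theta=0$ only if $|f''(\hat x)|\le y/|\hat x|$, where $y^2=\chi^2_{1,1-\alpha}$. At each $x$ the variables $f'(x)$ and $f''(x)$ are independent and normal, with variances $1$ and $3$, so their densities are bounded by one. By the Rice formula \citep[Chapter 6]{AW}, the expected number of critical points $x$ of $f$ with $|x|>M$ and $|f''(x)|\le y/|x|$ is at most
\[
\int_{|x|>M}\E\Big[|f''(x)|\,1\big[|f''(x)|\le y/|x|\big]\Big]\,dx\le\int_{|x|>M}\frac{y^2}{x^2}\,dx=\frac{2y^2}M .
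\]
The coverage is therefore at most $\P(|\hat x|\le M)+2y^2/M+o(1)$. Letting $N\to\infty$ and then $M\to\infty$ completes the proof. \qed

\end{document}
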